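# Weight Averaging Makes Layer-Wise Large Batch Training Optimal Without a Global Lipschitz Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-batch optimizers give each layer its own learning rate. Their guarantees, however, depend on a Lipschitz constant of the whole gradient, which can be infinite even when every layer is smooth. We remove this constant from the convergence theorem of Huo, Gu and Huang for mini-batch Nesterov momentum, keeping only their two layer-wise assumptions. After $T$ steps with a large batch size $B$, a moving average of the weights attains the rate

$$O\left(\frac{\bar L\Delta\sqrt{\ln T}}{T}+\sqrt{\frac{\bar L\Delta M}{BT}}\right).$$

Here $\bar L$ is the harmonic mean of the layer-wise Lipschitz constants, $\Delta$ is the initial loss gap, and $M$ is the variance per layer. The stochastic term contains no logarithm and is optimal among all algorithms. The first term is optimal among all constant tunings of the method. We also prove that fixed momentum, or the absence of averaging, makes the rate strictly worse.

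## 1. Introduction

Data-parallel training uses large batches to reduce the number of sequential steps. In practice it relies on learning rates that grow with the batch size [6] and differ between layers [17]. Huo, Gu and Huang [8] proposed a theory for these heuristics. They gave each layer a Lipschitz constant $L_k$ and a variance factor $M_k$, and analyzed mini-batch Nesterov's Accelerated Gradient (mNAG) with learning rates $\gamma/L_k$.

Their bound still contains $\kappa=L_g/\min_kL_k$, where $L_g$ is the Lipschitz constant of the full gradient. Other non-convex analyses of momentum [9, 12, 18] need $L_g$ too. Generalized smoothness [11] lets this constant grow with the gradient norm, but still requires a locally Lipschitz gradient. Methods that move one random block per step need only the $L_k$ [3, 14], whereas large-batch training moves all layers at once.

This leaves three questions. (I) Can mNAG reach the optimal stochastic rate under layer-wise assumptions alone? (II) Does momentum provably help in this setting? (III) Which losses in the rate are unavoidable? Our contributions are the following.

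1. We prove a Jensen-type inequality for the gradient of a layer-wise smooth function. Its constant involves neither $L_g$ nor a logarithm.
2. We prove that mNAG with weight averaging attains the optimal stochastic rate. For a $K$-layer network, $\kappa$ is replaced by $\min\{\kappa,6K\}$. The iterates of mNAG are unchanged.
3. We prove matching lower bounds.

The table lists the factors multiplying the two terms of the rate when $M_g:=\max_kM_k=0$. In the last three rows, no entry can be improved in order.

| Guarantee | Factor on $\bar L\Delta/T$ | Factor on $\sqrt{\bar L\Delta M/(BT)}$ |
|---|---|---|
| Analyses using $L_g$, fixed momentum [12, 18] | $\kappa/K$, possibly $\infty$ | $\sqrt{\kappa/K}$, possibly $\infty$ |
| Iterates, fixed momentum | $\ln T$ | $\sqrt{\ln T}$ |
| Averaged weights, fixed momentum | $\ln T$ | $1$ |
| Averaged weights, tuned momentum | $\sqrt{\ln T}$ | $1$ |

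## 2. Preliminaries and Challenges

**Gradient-Based Methods:** We minimize a differentiable loss $f=\frac1n\sum_if_i$ with $f_{\inf}=\inf f>-\infty$, and write $\Delta=f(w_0)-f_{\inf}$. The weights are split into $K$ layers. The matrix $U_k$ embeds layer $k$, and $\nabla_k$ is the partial gradient for that layer. Starting from $v_0=w_0$, mNAG iterates

$$v_{t+1}=w_t-\sum_{k=1}^K\frac{\gamma_k}{B}\sum_{i\in I_t}U_k\nabla_kf_i(w_t),\qquad w_{t+1}=v_{t+1}+\beta(v_{t+1}-v_t),\tag{1}$$

where $I_t$ consists of $B$ independent uniform indices. The case $\beta=0$ is mini-batch Gradient Descent (mGD).

**Layer-Wise Assumptions:** We use the two layer-wise assumptions of [8].

**Assumption 1.** For all $k,w,u$: $\ \|\nabla_kf(w+U_ku)-\nabla_kf(w)\|\le L_k\|u\|$.

**Assumption 2.** For all $k,w$: $\ \mathbb E\|\nabla_kf_i(w)-\nabla_kf(w)\|^2\le M_k\|\nabla_kf(w)\|^2+M$.

We allow $L_g=\kappa=\infty$. As in [8], stationarity is measured by

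$$\mathcal G(w)=\sum_{k=1}^Kq_k\|\nabla_kf(w)\|^2,\qquad q_k=\frac{\bar L}{KL_k},\qquad \bar L=\frac{K}{\sum_k1/L_k}.$$

**Conventional Analysis:** In this notation, the main theorem of [8] reads as follows.

**Theorem 1 (as stated in [8, Theorem 3]).** *Let $L_g<\infty$ and $\gamma_k=\gamma/L_k$. Suppose that*

$$\gamma\le\tfrac{1-\beta}{8}\min\{1,\tfrac B{M_g}\},\qquad \tfrac1K\sum_k\gamma_k\le\tfrac{1-\beta}{4L_g}\min\{1,\tfrac{1-\beta}{\beta^2}\}\min\Big\{1,\sqrt{\tfrac{B}{M_g}}\Big\}.$$

*Then*

$$\frac1T\sum_{t<T}\mathbb E\,\mathcal G(w_t)\le\frac{8(1-\beta)\bar L\Delta}{\gamma KT}+\frac{M\gamma}{(1-\beta)B}\Big(4+2\kappa+\frac{2\kappa}{1-\beta}\Big).$$

This statement has two weaknesses.

(I) Assumption 1 does not bound $\kappa$. For convex $f$ we have $L_g\le\sum_kL_k$ [14], but in general pure second derivatives do not control mixed ones [4]. For example, the bounded function

$$f(x,y)=\tfrac14xy\ln\big(1+(x^2+y^2)^{-1}\big)$$

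satisfies Assumption 1 with $L_1=L_2=1$, by (17) below. Yet $\partial_xf(0,y)=\frac14y\ln(1+y^{-2})$ is not Lipschitz.

(II) The condition on the *mean* learning rate is insufficient, so a valid theorem needs different step-size conditions.

**Proposition 1.** *For every $\beta\in[0,1)$ there is a convex quadratic that satisfies the hypotheses of Theorem 1 and on which mNAG diverges.*

The gap in [8] is the factor $1/K$ in the estimates of the terms called $C_2$ and $C_4$ there. We use no result from that paper.

**Closest Earlier Work:** Iterate averaging is classical [15]. Li and Lin [10] and Marumo and Takeda [13] use averaged outputs to accelerate restarted deterministic momentum methods. The idea of pairing a Jensen-type inequality with a trapezoid inequality comes from [13]. Related uses of second-order smoothness in stochastic optimization appear in [2]. These works assume a Lipschitz gradient and a Hessian that is Lipschitz or has bounded oscillation. Both properties can fail under Assumption 1.

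## 3. Layer-Wise Training with Weight Averaging and Its Convergence Analysis

### 3.1 The Averaged Method

For $T\ge2$, define

$$\mu=\min\{\kappa,\,6K\},\qquad \kappa_T=\min\{\kappa,\,K(6+2\ln T)\}.$$

Note that $\mu\le\kappa_T$.

**Algorithm 1 (mNAG with averaged weights).**

1. Set $\gamma_k=\gamma/L_k$, $\ \theta=400\mu\gamma/(1-\beta)$ and $\bar w_0=w_0$.
2. For $t=0,\dots,T-1$, perform (1) and set $\bar w_{t+1}=(1-\theta)\bar w_t+\theta w_{t+1}$.
3. Output $\bar w_t$ for a uniformly random $t\in\{0,\dots,T-1\}$.

### 3.2 Consequences of Layer-Wise Smoothness

Write $|u|=\sum_k\|u_k\|$. In the next two lemmas, $F\ge0$ satisfies Assumption 1 with all constants equal to $1$.

The first lemma is a preparatory tool. It is a quantitative form of the classical dyadic argument showing that Zygmund functions are log-Lipschitz [19].

**Lemma 1.** *For every layer $j$ and every integer $N\ge0$,*

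$$\|\nabla_jF(x+u)-\nabla_jF(x)\|\le(2N+3)|u|+4^{-N}\sqrt{2F(x)}.$$

The second lemma is the key to our result. It shows that the logarithm disappears when gradients are averaged.

**Lemma 2 (Layer-Wise Jensen Inequality).** *For every finitely supported random vector $X$ and every layer $j$,*

$$\|\mathbb E\nabla_jF(X)-\nabla_jF(\mathbb EX)\|\le6\sqrt{\mathbb E|X-\mathbb EX|^2}.$$

**Difficulties of the Analysis:** (I) A descent argument based on Lemma 1 puts a logarithm in both terms of the rate. For the iterates this loss is real, by Theorem 5. (II) The averaged weights follow a momentum recursion with biased, correlated errors, and momentum can amplify such errors. We therefore use an energy identity in which $\kappa_T$ restricts the step size but does not enter the bound.

### 3.3 Convergence Guarantees for mGD and mNAG

Below, $c,C>0$ are absolute constants, and $\lesssim$ hides an absolute constant. We begin without momentum.

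**Theorem 2 (Convergence of Averaged mGD).** *Under Assumptions 1 and 2, let $\beta=0$ and $\gamma\le\frac{c}{\kappa_T}\min\{1,B/M_g\}$. Then*

$$\frac1T\sum_{t<T}\mathbb E\,\mathcal G(\bar w_t)\le C\left(\frac{\bar L\Delta}{\gamma KT}+\frac{\mu M\gamma}{B}\right).$$

This is the case $\beta=0$ of our main theorem.

**Theorem 3 (Convergence of Averaged mNAG).** *Under Assumptions 1 and 2, let $T\ge2$, $\ 0\le\beta\le1-1/T$, and*

$$\gamma\le c\min\left\{\frac1{\kappa_T},\ \frac{(1-\beta)^2}{\mu},\ \frac{(1-\beta)B}{\kappa_TM_g}\right\}.\tag{2}$$

*Then Algorithm 1 satisfies*

$$\frac1T\sum_{t<T}\mathbb E\,\mathcal G(\bar w_t)\le C\left(\frac{(1-\beta)\bar L\Delta}{\gamma KT}+\frac{\mu M\gamma}{(1-\beta)B}\right).\tag{3}$$

*The iterates themselves satisfy*

$$\frac1T\sum_{t<T}\mathbb E\,\mathcal G(w_t)\le C\left(\Big(\frac{1-\beta}\gamma+\frac{\kappa_T}{1-\beta}\Big)\frac{\bar L\Delta}{KT}+\frac{\kappa_TM\gamma}{(1-\beta)B}\right).\tag{4}$$

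Compared with Theorem 1, the noise factor $\kappa/(1-\beta)$ is replaced in (3) by $\min\{\kappa,6K\}$.

**Corollary 1 (Rate Without a Global Constant).** *Set*

$$A=\max\Big\{(1-\beta)\kappa_T,\ \frac\mu{1-\beta},\ \frac{\kappa_TM_g}B\Big\},\qquad \gamma=(1-\beta)\min\left\{\frac cA,\sqrt{\frac{B\bar L\Delta}{\mu KMT}}\right\}.$$

*Then*

$$\frac1T\sum_{t<T}\mathbb E\,\mathcal G(\bar w_t)\lesssim\frac AK\cdot\frac{\bar L\Delta}T+\sqrt{\frac\mu K\cdot\frac{\bar L\Delta M}{BT}}.$$

*In particular, the momentum $\beta=1-\sqrt{\mu/\kappa_T}$ gives, for every $\kappa\le\infty$,*

$$\frac1T\sum_{t<T}\mathbb E\,\mathcal G(\bar w_t)\lesssim\Big(\sqrt{\ln T}+\frac{M_g\ln T}B\Big)\frac{\bar L\Delta}T+\sqrt{\frac{\bar L\Delta M}{BT}}.\tag{5}$$

### 3.4 Discussion

**Data Parallelism.** Suppose $B\ge M_g\sqrt{\ln T}$. The last term of (5) then dominates as long as $B\lesssim MT/(\bar L\Delta\ln T)$. In this range the speedup is linear in $B$. At a fixed sample budget $BT$, the learning rate is proportional to $B$ for a given $\beta$.

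**Depth and Curvature.** Bound (5) depends on the network only through $\bar L$, $\Delta$, $M$ and $M_g$. It has no further dependence on the depth, the dimension or the coupling between layers.

**Momentum.** The first two conditions in (2) involve different constants, and this is why momentum helps. Balancing them reduces $\kappa_T$ to $\sqrt{\mu\kappa_T}$. The restarted method of [13] shows an analogous geometric mean under its stronger assumptions.

## 4. Lower Bounds

In this section $K\ge2$ and $L_k=L$ for all $k$, so $\bar L=L$. In Theorems 4 and 5, each layer has at least two coordinates and $\gamma_1,\dots,\gamma_K>0$ are *arbitrary* constant learning rates.

### 4.1 Why Momentum?

**Theorem 4.** *For every $T\ge2$, $\beta\in[0,1)$ and $\Delta>0$, there is a loss satisfying Assumption 1, with exact gradients and initial gap at most $\Delta$, such that every choice of points $\tilde w_t\in\operatorname{conv}\{w_0,\dots,w_t\}$ satisfies*

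$$\frac1T\sum_{t<T}\mathcal G(\tilde w_t)\gtrsim\max\big\{(1-\beta)\ln T,\ \sqrt{\ln T}\big\}\frac{L\Delta}T.$$

For this time-averaged criterion, no constant tuning and no averaging rule beats the factor $\sqrt{\ln T}$ in (5). Any fixed momentum pays $\ln T$.

### 4.2 Why Averaging?

**Theorem 5.** *Fix $\beta\in[0,1)$. Let $T\ge T_0(\beta)$ and $T^{-1/3}\le M/(BL\Delta)\le T^{1/3}$. There is a loss with two samples and initial gap at most $\Delta$, satisfying Assumptions 1 and 2 with $M_k=0$, such that*

$$\frac1T\sum_{t<T}\mathbb E\,\mathcal G(w_t)\gtrsim\sqrt{\frac{L\Delta M\ln T}{BT}}.$$

This matches (4) with the best $\gamma$. Averaging therefore improves the order of the leading term.

### 4.3 The Stochastic Term Is Optimal

We use the following result of Arjevani et al. [1, Theorem 3]. For $\varepsilon\le c\sqrt{L\Delta}$ and large enough dimension, consider any randomized algorithm that calls an unbiased gradient oracle of variance at most $M$. On some $L$-smooth function $h$ with initial gap at most $\Delta$, it needs $\Omega(L\Delta M\varepsilon^{-4})$ calls to find $x$ with $\mathbb E\|\nabla h(x)\|\le\varepsilon$.

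Take $f(w)=h(w_{(1)}+\dots+w_{(K)})$, where $w_{(k)}$ is layer $k$. Both assumptions hold with $L_k=L$ and $M_k=0$. One oracle call for $f$ is one call for $h$, and $\mathcal G(w)=\|\nabla h(\sum_kw_{(k)})\|^2$.

Hence, for $BT\ge CM/(L\Delta)$, every algorithm using $BT$ samples has worst-case error $\Omega(\sqrt{L\Delta M/(BT)})$. Our upper bounds hold in this oracle model, since their proofs use only unbiasedness and the variance bound.

## 5. Conclusion

Under layer-wise assumptions alone, mNAG with averaged weights attains the optimal stochastic rate, with no global Lipschitz constant and no logarithm in the leading term. Tuned momentum reduces the remaining factor from $\ln T$ to $\sqrt{\ln T}$, which is optimal for the method.

Our results concern constant learning rates. They do not cover warmup schedules or the data-dependent rates of LARS and CLARS. We have not shown that the term $M_g\ln T/B$ in (5) is necessary, and we have not optimized the constants.

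## Appendix A. Analysis of Layer-Wise Smooth Functions

Call a function *$A$-smooth in each layer* if it satisfies Assumption 1 with all constants equal to $A$. Let $R=\sqrt{2F}$. A gradient step in one layer gives $\|\nabla_kF\|\le R$. Hence

$$F(x+U_ku_k)\le\tfrac12\big(R(x)+\|u_k\|\big)^2.$$

Changing one layer at a time, we get $R(x+u)\le R(x)+|u|$.

Fix a unit vector $e$ supported in layer $j$. Define

$$D_0=\langle\nabla F,e\rangle,\qquad D_s(x)=\frac{F(x+se)-F(x-se)}{2s},\qquad P_s=D_s-D_{4s}.$$

The function $o(s)=sD_s(x)$ vanishes at $0$ and has a $1$-Lipschitz derivative. Thus $|\partial_sD_s|=|so'(s)-o(s)|/s^2\le\frac12$, and

$$|D_s-D_0|\le s/2,\qquad |P_s|\le3s/2.$$

Also, $D_s$ is $\frac1s$-smooth in each layer, so $P_s$ is $\frac5{4s}$-smooth in each layer. For every $N\ge0$,

$$D_0=(D_0-D_s)+\sum_{i<N}P_{4^is}+D_{4^Ns}.\tag{6}$$

**Proof of Lemma 1.** A central difference of length $t$ in layer $k$ gives

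$$\|\nabla_kP_s\|\le\frac{3s}{2t}+\frac{5t}{8s}.$$

The best $t$ gives $\sqrt{15}/2<2$. Therefore $|P_s(x+u)-P_s(x)|\le2|u|$.

Take $s=|u|>0$ and $r=4^Ns$. We have $\|\nabla_kD_r\|\le1+R/r$. Along the path from $x$ to $x+u$ that changes one layer at a time, $R\le R(x)+|u|$. Hence

$$|D_r(x+u)-D_r(x)|\le2|u|+4^{-N}R(x).$$

The first term of (6) changes by at most $|u|$, and the sum changes by at most $2N|u|$. Add these bounds and take the supremum over $e$. ∎

**Proof of Lemma 2.** Let $\bar x=\mathbb EX$ and $\varsigma^2=\mathbb E|X-\bar x|^2>0$. Write $J(g)=\mathbb Eg(X)-g(\bar x)$.

Suppose $g$ is bounded below and $A$-smooth in each layer. Apply Lemma 1 to $(g-\inf g)/A$ and integrate along the segment from $\bar x$ to $X$. The linear term has mean zero, so for every $N\ge0$,

$$|J(g)|\le A\big(N+\tfrac32\big)\varsigma^2+4^{-N}\varsigma\sqrt{2A\,(g(\bar x)-\inf g)}.\tag{7}$$

Use (6) with $s=2\varsigma$. The first term satisfies $|J(D_0-D_s)|\le2\varsigma$.

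For $g=P_{4^is}$ we have $A=5/(8\cdot4^i\varsigma)$ and $2A(g-\inf g)\le15/2<9$. Taking $N=i+1$ in (7) gives

$$\sum_{i\ge0}|J(P_{4^is})|\le\varsigma\sum_{i\ge0}4^{-i}\Big(\frac58\Big(i+\frac52\Big)+\frac34\Big)=\Big(\frac5{18}+\frac{37}{12}\Big)\varsigma<4\varsigma.$$

For the last term of (6), apply (7) to $F(\cdot\pm re)$:

$$|J(D_r)|\le\frac{(N+\frac32)\varsigma^2+4^{-N}\varsigma\,(R(\bar x)+r)}r.$$

Letting $r\to\infty$ and then $N\to\infty$ shows that $J(D_r)\to0$. Hence $|J(D_0)|\le6\varsigma$. Take the supremum over $e$. ∎

## Appendix B. Analysis of Averaged mNAG

**Normalization.** Let $x_{(k)}=\sqrt{L_k}\,w_{(k)}$ and $F(x)=f(w)-f_{\inf}$. Then $F$ is $1$-smooth in each layer, $\nabla F$ is $\kappa$-Lipschitz, and $\|\nabla F(x)\|^2=(K/\bar L)\,\mathcal G(w)$.

In these coordinates, (1) has the scalar learning rate $\gamma$. Its mini-batch gradient is $g_t+\xi_t$, where $g_t=\nabla F(x_t)$ and, conditionally on the past,

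$$\mathbb E_t\xi_t=0,\qquad \mathbb E_t\|\xi_t\|^2\le\rho\|g_t\|^2+\sigma^2,\qquad \rho=\frac{M_g}B,\qquad\sigma^2=\frac{KM}{\bar LB}.$$

We use four inequalities:

$$\|\nabla F(x)\|^2\le2\mu F(x),\tag{8}$$

$$\|\nabla F(y)-\nabla F(x)\|\le\kappa_T\|y-x\|+\sqrt{\mu F(x)}/T,\tag{9}$$

$$\|\mathbb E\nabla F(X)-\nabla F(\mathbb EX)\|^2\le\mu^2\,\mathbb E\|X-\mathbb EX\|^2,\tag{10}$$

$$F(y)-F(x)\le\tfrac12\langle\nabla F(x)+\nabla F(y),y-x\rangle+\mu\|y-x\|^2.\tag{11}$$

When the minimum defining $\mu$ or $\kappa_T$ equals $\kappa$, the corresponding inequality among (8)–(10) is standard. Otherwise they follow from $\|\nabla_kF\|^2\le2F$, from Lemma 1 with $N=\lceil\log_4T\rceil$, and from Lemma 2, using $|u|\le\sqrt K\|u\|$.

For (11), let $z=(x+y)/2$ and $u=y-x$. By (10), for each $t\in[0,\frac12]$, the mean of the two gradients $\nabla F(z\pm tu)$ lies within $\mu\|u\|/2$ of $\nabla F(z)$. It therefore lies within $\mu\|u\|$ of its value at $t=\frac12$. Integrating over $t$ gives (11).

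**Notation.** Put $\alpha=1-\beta$, $\ \eta=\gamma/\alpha$ and $D^2=\Delta/\eta$. For a random sequence, let $\|a\|_T^2=\sum_{t=0}^{T-1}\mathbb E\|a_t\|^2$. Write $\Xi=\|\xi\|_T$. All these second moments are finite, because $\nabla F$ grows at most linearly.

We take $c\le10^{-3}$, so that (2) gives

$$\gamma\kappa_T\le10^{-3},\qquad \mu\eta\le10^{-3}\alpha.$$

The constants in Lemmas 3–5 do not depend on $c$.

For an input sequence $p_t$, consider the recursion

$$m_{t+1}=\beta m_t+\alpha p_t,\qquad b_t=(1+\beta)m_{t+1}-\beta m_t,\qquad y_{t+1}=y_t-\eta b_t,\tag{12}$$

with $y_0=x_0$ and $m_0=0$. Quantities with index $-1$ are zero. With $p_t=g_t+\xi_t$ this is mNAG, where $\eta m_t$ is the normalized difference $v_{t-1}-v_t$. Define

$$V^2=\sum_{t=1}^T\mathbb E\|m_t\|^2,\qquad\Phi=\max_{t\le T}\mathbb EF(y_t),\qquad W^2=V^2+\frac{\mathbb E\|m_T\|^2}\alpha+\frac\Phi\eta.$$

Note that $\|b\|_T\le3V$.

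**Lemma 3 (Energy).** *Let $e_t=p_t-\nabla F(y_t)$. For any square-integrable input, $W\le7D+61\|e\|_T$. For mNAG, where $e=\xi$, we have $W^2\le19D^2+24\alpha\Xi^2$.*

**Proof.** Set $a_t=\nabla F(y_t)$, $\ s_t=m_{t+1}+m_t$, and

$$Q_t=\beta\|m_{t-1}\|^2-2\beta^2\langle m_{t-1},m_t\rangle+(1+2\beta)\|m_t\|^2.$$

Then $Q_t\ge\|m_t\|^2$ and $Q_0=0$. Substituting $\alpha p_t=m_{t+1}-\beta m_t$ and expanding gives the identity

$$2\alpha\langle p_t,b_t+b_{t-1}\rangle=\alpha\|s_t\|^2+\beta\|m_{t+1}-m_{t-1}\|^2+Q_{t+1}-Q_t.\tag{13}$$

Summing (11) along the trajectory gives, for $1\le n\le T$,

$$F(y_n)\le\Delta-\frac\eta2\sum_{t<n}\langle a_t,b_t+b_{t-1}\rangle-\frac\eta2\langle a_n,b_{n-1}\rangle+\mu\eta^2\sum_{t<n}\|b_t\|^2.$$

By (8), the boundary term is at most $\frac12F(y_n)+\frac14\mu\eta^2\|b_{n-1}\|^2$. Define

$$\mathcal R=\max_{0\le n\le T}\sum_{t<n}\mathbb E\langle e_t,b_t+b_{t-1}\rangle,\qquad \mathcal A=D^2+\frac{\mathcal R}2+12\mu\eta V^2.$$

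Substituting $a_t=p_t-e_t$ and using (13), we obtain

$$\frac{\mathbb EF(y_n)}{2\eta}+\frac14\sum_{t<n}\mathbb E\|s_t\|^2+\frac{\mathbb E\|m_n\|^2}{4\alpha}\le\mathcal A.$$

Thus $\Phi/\eta\le2\mathcal A$, $\ \|s\|_T^2\le4\mathcal A$ and $\mathbb E\|m_T\|^2/\alpha\le4\mathcal A$.

To pass from $s$ to $m$, we use a second identity:

$$2(1+\beta)m_{t+1}=(1+2\beta)s_t-\beta s_{t-1}+\alpha(p_t-p_{t-1}).$$

By (8) at $t=0$ and (9) for $t\ge1$, the sequence $a_t-a_{t-1}$ has $\|\cdot\|_T$-norm at most $3\kappa_T\eta V+3\sqrt{\mu\Phi}$. Hence

$$V\le2\sqrt{\mathcal A}+\alpha\|e\|_T+\tfrac32\gamma\kappa_TV+\tfrac32\sqrt{2\mu\eta\mathcal A}.$$

This gives $V^2\le9\mathcal A+3\alpha^2\|e\|_T^2$, and so $W^2\le15\mathcal A+3\alpha^2\|e\|_T^2$. Since $180\mu\eta\le0.18$, we can absorb the $V^2$ term of $\mathcal A$:

$$W^2\le19D^2+10\mathcal R+4\alpha^2\|e\|_T^2.$$

In general $\mathcal R\le6W\|e\|_T$, so $10\mathcal R\le W^2/2+1800\|e\|_T^2$. This proves the first claim.

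For mNAG, $\mathbb E\langle\xi_t,b_t+b_{t-1}\rangle=(1+\beta)\alpha\,\mathbb E\|\xi_t\|^2$. Thus $\mathcal R\le2\alpha\Xi^2$, which proves the second claim. ∎

From now on, $m$, $b$, $\Phi$ and $W$ refer to mNAG. For a sequence $a$ other than $x$, write

$$\bar a_t=\theta\sum_{j=0}^t(1-\theta)^{t-j}a_j.$$

Let $\bar x_t$ be the moving average of the iterates with $\bar x_0=x_0$. By linearity, $(\bar x,\bar m,\bar b)$ solves (12) with input $p_t=\bar g_t+\bar\xi_t$. Let $\bar W$ and $\bar\Phi$ be its energy quantities.

**Lemma 4 (Averaging).** *For every $\theta\in[400\mu\eta,\alpha]$,*

$$\bar W+\|\nabla F(\bar x)\|_T\lesssim D+\sqrt\theta\,\Xi.$$

**Proof.** Write $\bar x_t=\sum_j\pi_{t,j}x_j$, where $\pi_{t,0}=(1-\theta)^t$ and $\pi_{t,j}=\theta(1-\theta)^{t-j}$ for $1\le j\le t$. The error $e_t=p_t-\nabla F(\bar x_t)$ splits as

$$e_t=J_t+\bar\xi_t-(1-\theta)^{t+1}g_0,\qquad J_t=\sum_j\pi_{t,j}g_j-\nabla F(\bar x_t).$$

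By (10), $\|J_t\|^2\le\mu^2\nu_t$, where $\nu_t=\sum_j\pi_{t,j}\|x_j-\bar x_t\|^2$. These variances satisfy $\nu_0=0$ and

$$\nu_t=(1-\theta)\nu_{t-1}+\theta(1-\theta)\|x_t-\bar x_{t-1}\|^2,\qquad x_t-\bar x_{t-1}=-\frac\eta\theta\,\bar b_{t-1}.$$

Summing over $t$ gives

$$\|J\|_T\le\frac{\mu\eta}\theta\|\bar b\|_T\le\frac3{400}\bar W.$$

The $\xi_t$ are orthogonal, so $\|\bar\xi\|_T^2\le\theta\Xi^2$. By (8), the last part of $e$ has squared norm at most $2\mu\Delta/\theta\le D^2$. Therefore

$$\|e\|_T\le\tfrac3{400}\bar W+\sqrt\theta\,\Xi+D.$$

Insert this in the first claim of Lemma 3. Since $61\cdot3/400<\frac12$, we get $\bar W+\|e\|_T\lesssim D+\sqrt\theta\,\Xi$.

It remains to bound $p$. We have two expressions for one increment:

$$\bar m_{t+1}-\bar m_t=\alpha(p_t-\bar m_t)=\theta(m_{t+1}-\bar m_t).$$

Hence $p_t=(1-\frac\theta\alpha)\bar m_t+\frac\theta\alpha m_{t+1}$. The second claim of Lemma 3 and $\theta\le\alpha$ give

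$$\|p\|_T\le\bar W+\frac\theta\alpha W\lesssim D+\sqrt\theta\,\Xi.$$

Finally, $\nabla F(\bar x_t)=p_t-e_t$. ∎

**Lemma 5 (Iterates).** $\ \|g\|_T^2\lesssim D^2+\kappa_T\Delta/\alpha+\kappa_T\eta\,\Xi^2$.

**Proof.** Suppose first that $400\kappa_T\eta\le\alpha$. Apply Lemma 4 with the auxiliary value $\theta=400\kappa_T\eta$. Since $\|x_t-\bar x_t\|\le\frac\eta\theta\|\bar b_{t-1}\|$, inequality (9) gives

$$\|g\|_T\le\|\nabla F(\bar x)\|_T+\frac{3\kappa_T\eta}\theta\bar W+\sqrt{\mu\bar\Phi}\lesssim D+\sqrt{\kappa_T\eta}\,\Xi.$$

Now suppose that $400\kappa_T\eta>\alpha$. We have $\alpha\mathbb E\|g_t\|^2=\mathbb E\langle g_t,m_{t+1}-\beta m_t\rangle$. Summation by parts gives

$$\alpha\|g\|_T^2=\alpha\sum_{t<T}\mathbb E\langle g_t,m_t\rangle+\mathbb E\langle g_{T-1},m_T\rangle-\sum_{t=1}^{T-1}\mathbb E\langle g_t-g_{t-1},m_t\rangle.$$

By Cauchy–Schwarz, (8) and (9), the three terms are at most

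$$\alpha\|g\|_TW,\qquad\sqrt{2\mu\eta\alpha}\,W^2,\qquad\big(3\kappa_T\eta+\sqrt{\mu\eta/T}\big)W^2.$$

Since $\mu\eta\le\alpha$ and $1/T\le\alpha$, it follows that

$$\|g\|_T^2\lesssim\Big(1+\frac{\kappa_T\eta}\alpha\Big)W^2\lesssim\frac{\kappa_T\eta}\alpha W^2.$$

The second claim of Lemma 3 completes the proof. ∎

**Proof of Theorems 2 and 3.** We have $\Xi^2\le\rho\|g\|_T^2+T\sigma^2$, and (2) gives $\kappa_T\eta\rho\le c$. For small enough $c$, Lemma 5 therefore yields

$$\|g\|_T^2\lesssim D^2+\kappa_T\Delta/\alpha+\kappa_T\eta T\sigma^2.\tag{14}$$

Multiplying by $\bar L/(KT)$ proves (4).

Next, $\mu\eta\rho\le\mu/\kappa_T\le1$ and $\mu\Delta/\alpha\le D^2$. So (14) gives

$$\mu\eta\,\Xi^2\le\frac\mu{\kappa_T}\|g\|_T^2+\mu\eta T\sigma^2\lesssim D^2+\mu\eta T\sigma^2.$$

Lemma 4 with $\theta=400\mu\eta$ now gives $\|\nabla F(\bar x)\|_T^2\lesssim D^2+\mu\eta T\sigma^2$. Multiplying by $\bar L/(KT)$ proves (3). Theorem 2 is the case $\beta=0$. ∎

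**Proof of Corollary 1.** Condition (2) is equivalent to $\eta\le c/A$. Substituting the chosen $\gamma$ in (3) gives the first bound.

Since $1\le\kappa_T/\mu\le1+\frac13\ln T$, the choice $\beta=1-\sqrt{\mu/\kappa_T}$ lies in $[0,1-1/T]$. It gives $A=\max\{\sqrt{\mu\kappa_T},\kappa_TM_g/B\}$. Then (5) follows from $\mu\le6K$ and $\kappa_T\lesssim K\ln T$. ∎

## Appendix C. Counterexample and Lower Bounds

**Proof of Proposition 1.** Take an integer $n>16/(1-\beta)^2$, let there be $K=n^2$ scalar layers, and set

$$f(w)=\frac12\Big(\sum_{k\le n}w_{(k)}\Big)^2+\frac n2\sum_{k>n}w_{(k)}^2.$$

Then $L_k=1$ for $k\le n$, $\ L_k=n$ for $k>n$, and $L_g=n$. Use exact gradients, $B=M_k=M=1$ and $\gamma=(1-\beta)^2/8$. We have

$$\frac1K\sum_k\gamma_k\le\frac{2\gamma}n=\frac{(1-\beta)^2}{4L_g},$$

so the hypotheses of Theorem 1 hold.

Let $s_t$ be the sum of the first $n$ weights, with $s_0\ne0$, and let $b=n\gamma-1>1$. Then $s_1=-(b+b\beta+\beta)s_0$, and for $t\ge1$,

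$$s_{t+1}=-b\big((1+\beta)s_t-\beta s_{t-1}\big).$$

By induction the signs alternate and $|s_{t+1}|\ge b|s_t|$. ∎

**Reduction to three variables.** The constructions below use two known ideas: prescribing gradients at the iterates [5], and trapping momentum near a cycle [7].

By rescaling, assume $L=\Delta=1$. Order the layers so that $\gamma_1\le\dots\le\gamma_K$. Put

$$k_0=\lfloor K/2\rfloor,\qquad a=\sum_{k\le k_0}\gamma_k,\qquad \tau^2=\frac a{\sum_{k>k_0}\gamma_k}\le1.$$

Using the first two coordinates of each layer, define

$$X=\sum_{k\le k_0}w_{(k),1},\qquad Z=\sum_{k\le k_0}w_{(k),2},\qquad Y=\tau\sum_{k>k_0}w_{(k),1}.$$

Let $f(w)=\varphi(X,Y,Z)$. Assumption 1 holds if $\varphi$ is $1$-smooth in $(X,Z)$ and $1$-smooth in $Y$. The triple $(X,Y,Z)$ follows mNAG on $\varphi$ with learning rate $a$, and

$$\mathcal G\ge\tfrac13(\varphi_X^2+\varphi_Z^2).$$

Write $\alpha=1-\beta$. Under a constant partial derivative $\varphi_X=-G$, the iterates satisfy

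$$X_{t+1}-X_t=aG\,\frac{1-\beta^{t+2}}\alpha\in\big[aG,\ aG\min\{1/\alpha,\,t+2\}\big].\tag{15}$$

**Lemma 6 (Small Steps).** *For each $1\le N\le T$, there is an exact-gradient instance on which all points $\tilde w_t\in\operatorname{conv}\{w_0,\dots,w_t\}$ satisfy*

$$\frac1T\sum_{t<T}\mathcal G(\tilde w_t)\ge\frac N{3T\,(1+aN\min\{1/\alpha,N\})}.\tag{16}$$

**Proof.** Let $G^{-2}=1+aN\min\{1/\alpha,N\}$, and generate $X_t$ by (15) from $X_0=0$. Let $\varphi$ depend only on $X$. Give it slope $-G$ up to $X_{N-1}$, and then let the slope increase at unit rate until it reaches $0$. The initial gap is $GX_{N-1}+G^2/2\le1$. Moreover, $\mathcal G(\tilde w_t)\ge G^2/3$ for all $t<N$. ∎

**A steep saddle.** Let $\omega(y)=(1-y^2)_+^2$. It is continuously differentiable, with $|\omega'|\le2$ and $|\omega''|\le8$ almost everywhere.

For $\varrho^2=X^2+Y^2$ and $\phi=XY\chi(\ln\varrho)$, differentiation gives

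$$\phi_{XX}=\frac{XY}{\varrho^2}\left[\Big(3-\frac{2X^2}{\varrho^2}\Big)\chi'+\frac{X^2}{\varrho^2}\chi''\right],\qquad|\phi_{XX}|\le\tfrac32|\chi'|+\tfrac12|\chi''|.\tag{17}$$

The same bound holds for $\phi_{YY}$. Given $\lambda>0$, set

$$\lambda_+=\max\{\lambda,1\},\qquad r^2=e^{-17\lambda_+},\qquad \chi(u)=\lambda\,\omega\Big(\frac{(u-\ln r)_+}{8\lambda_+}\Big).$$

Then $|\chi'|\le\frac14$ and $|\chi''|\le\frac18$. The resulting function $\phi^\lambda$ has three properties:

- It is $\frac12$-smooth in each variable.
- It equals $\lambda XY$ for $\varrho\le r$.
- It vanishes for $\varrho\ge re^{8\lambda_+}$, so $|\phi^\lambda|\le\frac12\lambda e^{-\lambda_+}\le\frac14$.

**Lemma 7 (Large Steps).** *There is an exact-gradient instance on which $\mathcal G\gtrsim e^{-34/a}$ throughout $\operatorname{conv}\{w_0,\dots,w_T\}$.*

**Proof.** *Case $a<40$.* Take $\lambda=\frac{2+2\beta}{a(1+2\beta)}$, which lies in $(\frac1{30},\frac2a]$. Let $s=r/3$ and

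$$\varphi=\phi^\lambda(X,Y)+\frac{s^2}{20}\,\omega(X/s)\sin(Z/s).$$

The second term is $\frac12$-smooth. Hence $\varphi$ is admissible, and its oscillation is at most $1$.

Start at $(s,s,0)$. On the quadratic $\lambda XY$, the characteristic roots of mNAG along $X=Y$ are $-1$ and $\beta/(1+2\beta)$. The solution is

$$X_t=Y_t=s\left[(1+d)(-1)^t-d\Big(\frac\beta{1+2\beta}\Big)^t\right],\qquad d=\frac{2\beta^2}{1+3\beta}\le\frac12.$$

Thus $s\le|X_t|\le2s$. At these points $\varrho\le r$, and the second term of $\varphi$ has zero gradient. So this is also the trajectory on $\varphi$, with $Z_t=0$.

On its convex hull, $\varphi_X=\lambda X$ and $\varphi_Z=\frac s{20}\omega(X/s)$. If $|X|\ge s/2$, the first has size at least $s/60$. If $|X|\le s/2$, the second is at least $9s/320$. Therefore $\mathcal G\gtrsim r^2\ge e^{-17}e^{-34/a}$.

*Case $a\ge40$.* Generate $X_0,\dots,X_T$ by (15) with $G=\frac1{20}$. These points are at least $2$ apart. With $y_t=X-X_t$, set

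$$\varphi=\frac1{20}\left[-\sum_ty_t\,\omega(y_t)+\Big(1-\sum_t\omega(y_t)\Big)\sin Z\right].$$

The bumps have disjoint interiors and $|(y\omega)''|\le8$. Hence $\varphi$ is $1$-smooth, and $|\varphi|\le\frac1{10}$. At $X=X_t$ and $Z=0$ we have $\varphi_X=-G$ and $\varphi_Z=0$. The iterates started with $Z_0=0$ are therefore exactly these points.

On $Z=0$, if some $y_t^2\le\frac1{10}$, then $20|\varphi_X|=(1-y_t^2)(1-5y_t^2)\ge0.45$. Otherwise $20\varphi_Z\ge0.19$. In both cases $\mathcal G\gtrsim1$. ∎

**Proof of Theorem 4.** If $a>68/\ln T$, Lemma 7 gives $\mathcal G\gtrsim T^{-1/2}\ge\ln T/T$, which suffices.

Otherwise, (16) with $N=T$ gives $\Omega(\alpha\ln T/T)$, and (16) with $N=\lceil\sqrt{\ln T}\rceil$ gives $\Omega(\sqrt{\ln T}/T)$. Choose the instance with the larger bound. ∎

**Proof of Theorem 5.** Put

$$\sigma^2=\frac MB,\qquad \varepsilon=\sigma\sqrt{\frac{\ln T}T},\qquad \lambda=\frac{\ln T}{136},\qquad \eta=\frac a\alpha.$$

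For large $T$, we have $\lambda\ge1$ and $\varepsilon\le T^{-1/4}$. We must show that the time average of $\mathbb E\,\mathcal G(w_t)$ is $\Omega(\varepsilon)$.

If $a\lambda>1$, this follows from Lemma 7. If $\eta T\varepsilon\le1$, it follows from (16) with $N=T$. So assume $a\lambda\le1$ and $\eta T\varepsilon>1$.

*The instance.* Let $n_0=\lceil\frac1{\eta\lambda}+\frac1\alpha\rceil$. Since $T\varepsilon^2=136\lambda\sigma^2$, for $T\ge T_0(\beta)$ we have

$$n_0\le\frac{136\sigma^2}\varepsilon+\frac2\alpha\le\frac{200\sigma^2}\varepsilon\le\frac T2.$$

Set $\tilde\sigma^2=n_0\varepsilon/200\le\sigma^2$. Use the two samples

$$f_\pm=\phi^\lambda(X,Y)\pm\sqrt B\,\tilde\sigma\,(X+Y),$$

and start at $0$. Assumption 2 holds with $M_k=0$.

Let $s_t$ be mNAG on $\lambda s^2/2$ with learning rate $a$, started at $0$ and driven by the same mini-batch noise $\xi_t$. This noise has variance $\tilde\sigma^2$. We have $X_t=Y_t=s_t$ as long as $|s_t|$ has not exceeded $r/2$, where $r^2=T^{-1/8}$. By linearity,

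$$\lambda s_t=-\sum_{j=1}^tc_j\xi_{t-j}$$

for deterministic coefficients $c_j$.

*Lower bound on the variance.* Let $y_t$ be the noiseless trajectory on the same quadratic, started at $y_0=1$. Feeding in the constant input $\xi\equiv\lambda$ shows that $c_1+\dots+c_n=1-y_n$.

The step at time $t$ is $-\eta$ times a nonnegative combination of past gradients, with total weight $1-\beta^{t+2}$. If $y_t>\frac12$ for all $t\le n_0$, then

$$y_{n_0}\le1-\frac{\eta\lambda}2\Big(n_0-\frac1\alpha\Big)\le\frac12,$$

a contradiction. So some $n\le n_0$ has $c_1+\dots+c_n\ge\frac12$. By Cauchy–Schwarz,

$$\lambda^2\mathbb Es_t^2\ge\frac{\tilde\sigma^2}{4n_0}=\frac\varepsilon{800}\qquad\text{for }t\ge n_0.$$

*Upper bound on the variance.* Let $q=1-a\lambda\in[0,1)$. The auxiliary sequence of mNAG satisfies the stable recursion

$$v_{t+1}=q(1+\beta)v_t-q\beta v_{t-1}-a\xi_t.$$

Started from zero, its variance is at most the stationary variance of this AR(2) process [16], which is

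$$\frac{a^2\tilde\sigma^2(1+q\beta)}{(1-q\beta)(1-q)(1+q+2q\beta)}\le\frac{\eta\tilde\sigma^2}\lambda.$$

We have $s_t=(1+\beta)v_t-\beta v_{t-1}$ and $\eta\lambda n_0\le3/\alpha^2$. Hence

$$\mathbb Es_t^2\le\lambda^2\mathbb Es_t^2\le9\eta\lambda\tilde\sigma^2\le\varepsilon/\alpha^2.$$

*Staying in the quadratic region.* Each $s_t$ is a linear form in independent signs. Let $\mathcal B$ be the event that $|s_t|>r/2$ for some $t<T$. Hoeffding's inequality gives, for $T\ge T_0(\beta)$,

$$\mathbb P(\mathcal B)\le2T\exp\big(-\alpha^2T^{1/8}/8\big)\le\tfrac1{12}.$$

Since $\mathbb Es_t^4\le3(\mathbb Es_t^2)^2$, Cauchy–Schwarz gives $\mathbb E[s_t^2\mathbf 1_{\mathcal B}]\le\frac12\mathbb Es_t^2$. Outside $\mathcal B$ we have $\mathcal G(w_t)\ge\lambda^2s_t^2/3$. Therefore $\mathbb E\,\mathcal G(w_t)\ge\varepsilon/4800$ for all $n_0\le t<T$, which covers at least half of the steps. ∎
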